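\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Stability Proof for Decentralized Control of the\\ Triangularly Coupled Loop Thermosyphon System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Wu showed that three triangularly coupled thermosyphon loops are globally stabilized by local proportional feedback with large enough gains. We prove this theorem in a few lines. When all velocities carry the same weight $c>0$ in the Lyapunov function, the coupling only dissipates, and what remains is one quadratic form in two variables for each loop. Its discriminant gives the gain bound $k_i>(c+R_i)^2/(4c)$, where $R_i>0$ is the Rayleigh number. The proof yields global exponential stability for any number of loops and any symmetric nonnegative coupling, and the Rayleigh numbers need not be close to one another. We also recover the explicit bounds of Dey and Wu, with one sign corrected and one implicit positivity assumption stated, and we show that both amendments are needed.
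\end{abstract}

\noindent\textbf{keywords:} Loop thermosyphon; coupled Lorenz equations; decentralized control; adaptive control; Lyapunov function; global exponential stability

\section{Introduction}\label{sec:intro}

A basic question about an interconnected system is whether it can be stabilized by controllers that each see only their own subsystem. Coupled thermosyphons are a useful test case. A loop of fluid heated from below obeys equations of Lorenz type, and its flow turns chaotic under strong heating. Loops in contact also exchange momentum and heat. For $n$ loops, we write the model as
\begin{equation}\label{model}
\begin{cases}
\dot x_i=p\bigl\{y_i-x_i-\sum_{j\ne i}a_{ij}(x_i-x_j)\bigr\}\\[2pt]
\dot y_i=R_ix_i-x_iz_i+u_i\\[2pt]
\dot z_i=x_iy_i-z_i-\sum_{j\ne i}b_{ij}(z_i-z_j),
\end{cases}
\qquad i=1,\dots,n.
\end{equation}
The following notation and sign assumptions apply throughout.

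\medskip
\begin{tabular}{ll}
$x_i$ & Mean fluid velocity in loop $i$.\\
$y_i,\ z_i$ & Horizontal and vertical temperature differences in loop $i$.\\
$p>0$ & Prandtl-type constant.\\
$R_i>0$ & Rayleigh numbers.\\
$a_{ij}=a_{ji}\ge0$ & Strength of the momentum exchange between loops $i$ and $j$.\\
$b_{ij}=b_{ji}\ge0$ & Strength of the heat exchange between loops $i$ and $j$.\\
$u_i=-k_iy_i$ & Local controller with gain $k_i>0$.
\end{tabular}
\medskip

\noindent The triangularly coupled closed-loop system of Dey and Wu \cite[system (2)]{DW1} is the case
\begin{equation}\label{triangle}
n=3,\qquad (a_{12},a_{13},a_{23})=(\gamma_1,\gamma_2,\gamma_3),\qquad (b_{12},b_{13},b_{23})=(\eta_1,\eta_2,\eta_3).
\end{equation}
Their main result \cite[Theorem 6]{DW1} states that the origin of this system is globally asymptotically stable once the gains exceed suitable lower bounds. Their bounds are explicit and do not involve the $\eta_i$.

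Feedback control of coupled loops was considered by Wu in \cite{Wu}, and an account of later work on two, three and four loops is given in \cite{DW2}. The proof in \cite{DW1} uses the function $\frac12\sum_i(R_ix_i^2/p+y_i^2+z_i^2)$. It evaluates the leading principal minors of a $9\times9$ matrix in five lemmas, under assumptions justified by the closeness of the Rayleigh numbers. The closest work to ours, and the simplest earlier argument we know, is \cite[Theorem 2.1]{DW2}, which treats a chain of loops with a common momentum coupling $\gamma$. It keeps the same function, splits off the thermal block, completes squares, and absorbs the momentum coupling by diagonal dominance estimates for the interior and end loops. These estimates use the hypothesis $\gamma(\max R_i/\min R_i-1)<1$.

In both proofs, the momentum coupling has to be estimated only because the velocities carry different weights. With equal weights it contributes a sum of squares, which can be dropped. The ingredients of this observation are classical. The function $x^2/p+y^2+z^2$ is the textbook Lyapunov function for a single Lorenz system \cite[Section 9.2]{Strogatz}, and adding storage functions across a dissipative interconnection is a standard passivity argument \cite{MH,Pog}. This paper makes two contributions:
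\begin{itemize}
\item[(i)] a proof of \cite[Theorem 6]{DW1} that uses no matrices and no estimate of the coupling beyond its sign, and that covers all the parameter values listed above;
\item[(ii)] a short derivation of the particular gain bounds of \cite{DW1}, with a corrected sign and under a positivity assumption that they need.
\end{itemize}

Section \ref{sec2} contains both. The proof of the main theorem consists of Lemma \ref{lem:id} and Theorem \ref{thm:main} alone. The same section discusses the accuracy of the bounds and the case of adaptive gains. Section \ref{sec3} treats disturbances whose estimation error tends to zero, and Section \ref{sec4} concludes.

\section{Lower Bounds on the Feedback Gains}\label{sec2}

Put $u_i=-k_iy_i$ in \eqref{model} and write $w=(x,y,z)\in\mathbb R^{3n}$. For weights $c_1,\dots,c_n>0$, let
\[
V(w)=\frac12\sum_{i=1}^n\Bigl(\frac{c_i}{p}x_i^2+y_i^2+z_i^2\Bigr).
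\]

\begin{lemma}\label{lem:id}
Along every solution, $\dot V=-Q(w)$, where
\begin{equation}\label{Q}
\begin{split}
Q(w)={}&\sum_{i}\bigl[c_ix_i^2-(c_i+R_i)x_iy_i+k_iy_i^2+z_i^2\bigr]\\
&+\sum_{i<j}\bigl[a_{ij}(c_ix_i-c_jx_j)(x_i-x_j)+b_{ij}(z_i-z_j)^2\bigr].
\end{split}
\end{equation}
If $Q$ is positive definite, then the origin is globally exponentially stable.
\end{lemma}

\begin{proof}
Multiply the three equations of loop $i$ by $c_ix_i/p$, $y_i$ and $z_i$, and add over $i$. The cubic terms $\mp x_iy_iz_i$ cancel, and joining the $(i,j)$ and $(j,i)$ coupling terms gives \eqref{Q}. If the quadratic form $Q$ is positive definite, then $Q\ge2\lambda V$ for some $\lambda>0$. Hence $V(w(t))\le e^{-2\lambda t}V(w(0))$, so solutions exist for all $t\ge0$ and satisfy $\|w(t)\|\le Ce^{-\lambda t}\|w(0)\|$ for a fixed constant $C$.
\end{proof}

The main theorem follows by taking the weights equal.

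\begin{theorem}\label{thm:main}
Let $p>0$ and $R_i>0$, and let the couplings be symmetric and nonnegative. Fix any $c>0$. If
\begin{equation}\label{bound}
k_i>\frac{(c+R_i)^2}{4c}=R_i+\frac{(R_i-c)^2}{4c},\qquad i=1,\dots,n,
\end{equation}
then the origin of \eqref{model} with $u_i=-k_iy_i$ is globally exponentially stable, and hence globally asymptotically stable. In particular, this holds for the triangular system \eqref{triangle}.
\end{theorem}

\begin{proof}
Take $c_1=\dots=c_n=c$. The second sum in \eqref{Q} is then nonnegative. The first sum is positive definite, because \eqref{bound} says that each form $cx_i^2-(c+R_i)x_iy_i+k_iy_i^2$ has negative discriminant. Apply Lemma \ref{lem:id}.
\end{proof}

This completes the proof of \cite[Theorem 6]{DW1}, with explicit bounds that involve neither the thermal nor the momentum coupling. For $c=1$ the condition reads $k_i>(1+R_i)^2/4$, so each gain can be chosen without any information about the other loops.

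The bounds \eqref{bound} differ from those computed in \cite{DW1}. To show that no part of that result is lost, we derive those bounds from \eqref{Q} as well. In the case \eqref{triangle}, let $S=(s_{ij})$ be the symmetric $3\times3$ matrix with
\[
s_{ii}=R_i\Bigl(1+\sum_{j\ne i}a_{ij}\Bigr),\qquad s_{ij}=-\tfrac12a_{ij}(R_i+R_j)\quad(i\ne j).
\]
Let $\psi_1,\psi_2,\psi_3$ be its principal minors on the index sets $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, and let $\Delta=\det S$. The $\psi_i$ are the quantities assumed positive in \cite[(4)]{DW1}, and $\Delta$ is the denominator in \cite[(8)]{DW1}.

\begin{theorem}\label{thm:nested}
In the triangular case \eqref{triangle}, suppose that $\psi_1>0$ and $\Delta>0$. The origin is globally exponentially stable for all positive gains such that
\begin{equation}\label{nested}
\begin{gathered}
k_1>\frac{R_1^2\psi_3}{\Delta},\qquad
k_2>\frac{R_2^2\,(k_1\psi_2-R_1^2s_{33})}{k_1\Delta-R_1^2\psi_3},\\[4pt]
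k_3>\frac{R_3^2\,(k_1k_2\psi_1-k_2R_1^2s_{22}-k_1R_2^2s_{11}+R_1^2R_2^2)}
{k_1k_2\Delta-k_1R_2^2\psi_2-k_2R_1^2\psi_3+R_1^2R_2^2s_{33}}.
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Put $d_i=R_i^2/k_i$ and $S_0=S$, and obtain $S_i$ from $S_{i-1}$ by subtracting $d_i$ from the $(i,i)$ entry. With $c_i=R_i$, completing the squares in \eqref{Q} gives
\[
Q(w)\ge x^\top S_3x+\sum_i k_i\Bigl(y_i-\frac{R_i}{k_i}x_i\Bigr)^2+\|z\|^2 .
\]
So it suffices to show that $S_3$ is positive definite. We have $\det S_i=\det S_{i-1}-d_im_i$, where $m_i$ is the $(i,i)$ cofactor of $S_{i-1}$:
\[
m_1=\psi_3,\qquad m_2=\psi_2-d_1s_{33},\qquad m_3=\psi_1-d_1s_{22}-d_2s_{11}+d_1d_2 .
\]
Thus the $i$th inequality in \eqref{nested} is $k_i>R_i^2m_i/\det S_{i-1}$. The matrix $S_0$ is positive definite, since $s_{11},\psi_1,\Delta>0$. If $S_{i-1}$ is positive definite, the $i$th inequality gives $\det S_i>0$. Only the $(i,i)$ entry has changed, so Sylvester's criterion, with the index $i$ placed last, shows that $S_i$ is positive definite too.
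\end{proof}

The inequalities \eqref{nested} are (8), (9) and (10) of \cite{DW1}. The further conditions (6) and (7) imposed there are not needed. We have made two amendments: the assumption $\Delta>0$ is used in \cite{DW1} without being stated, and the last term in the denominator of (10) is printed there with a minus sign. The next lemma shows that both amendments are needed, and it also measures the accuracy of \eqref{bound}.

\begin{lemma}\label{lem:unstable}
For positive gains, the origin is unstable if $k_i<R_i$ for every $i$, or if $k_i<R_i/(1+\sum_{j\ne i}a_{ij})$ for some $i$.
\end{lemma}

\begin{proof}
Write the velocity equations as $\dot x=p(y-Mx)$, where $M$ is symmetric, and put
\[
F(s)=\frac{s}{p}I+M-\operatorname{diag}\Bigl(\frac{R_i}{s+k_i}\Bigr),\qquad s\ge0 .
\]
The quadratic form of $F(0)$ is negative at $(1,\dots,1)$ in the first case, and at the $i$th unit vector in the second. For large $s$, $F(s)$ is positive definite. By continuity of the least eigenvalue, $F(s)v=0$ for some $s>0$ and $v\ne0$. Then $x=v$, $y_i=R_iv_i/(s+k_i)$, $z=0$ is an eigenvector of the linearization at the origin, with eigenvalue $s$. A positive eigenvalue implies instability \cite[Theorem 4.7]{Khalil}.
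\end{proof}

For the first amendment, take $(R_1,R_2,R_3)=(62,2,2)$ and $\gamma_1=\gamma_2=\gamma_3=\frac12$. Then
\[
S=\begin{pmatrix}124&-16&-16\\-16&4&-1\\-16&-1&4\end{pmatrix},\qquad
(\psi_1,\psi_2,\psi_3)=(240,240,15),\qquad \Delta=-700 .
\]
Large $k_1,k_2$ satisfy (6)--(9) of \cite{DW1} and make the bound on $k_3$ negative. Arbitrarily small $k_3>0$ are then admitted, and these are unstable by Lemma \ref{lem:unstable}. Moreover, the weights $c_i=R_i$ give $Q=x^\top Sx$ on $y=z=0$, which is indefinite whatever the gains. So the Lyapunov function of \cite{DW1,DW2} cannot handle this example, while Theorem \ref{thm:main} does.

For the second amendment, let $\psi_1,\Delta>0$ and let $k_1,k_2$ satisfy \eqref{nested}. Conditions (6) and (7) of \cite{DW1} then hold, since they express the positivity of the leading $2\times2$ minors of $S_1$ and $S_2$. The printed bound (10) has a positive numerator and the denominator $k_1k_2\det S_2-2R_1^2R_2^2s_{33}$. Where this denominator is positive, the printed condition implies ours. It is negative when $k_2$ is just above its bound, and unstable values of $k_3$ are then admitted again.

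Lemma \ref{lem:unstable} also shows that \eqref{bound} gives away little when the Rayleigh numbers are close. If they all equal $R$, the choice $c=R$ gives $k_i>R$, and no smaller common bound is valid. For the values $(35,45,38)$ simulated in \cite{DW1}, the choice $c=40$ gives the bounds $35.16$, $45.16$ and $38.03$, rounded up. Gains one percent below these three numbers already make the origin unstable.

When the parameters are unknown, the gains can be adapted as in \cite{DW1}. The following argument is that of \cite[Theorem 2.2]{DW2}. With equal weights it needs no restriction on the spread of the Rayleigh numbers.

\begin{theorem}\label{thm:adaptive}
In \eqref{model}, let $u_i=-k_iy_i$ and $\dot k_i=\alpha_iy_i^2$, with $\alpha_i>0$ and $k_i(0)\ge0$. For every initial state, $w(t)\to0$ and each $k_i(t)$ has a finite limit.
\end{theorem}

\begin{proof}
Take $c_i=c$, fix constants $k_i^*$ satisfying \eqref{bound}, and put $W=V+\sum_i(k_i-k_i^*)^2/(2\alpha_i)$. The identity $\dot V=-Q$ remains valid for time-dependent gains. It gives $\dot W=-Q^*(w)$, where $Q^*$ is the positive definite form \eqref{Q} with gains $k_i^*$. Hence $w$ and $k$ are bounded, the solution exists for all $t\ge0$, $\dot w$ is bounded, and $\int_0^\infty\|w\|^2dt<\infty$. An integrable, uniformly continuous function on $[0,\infty)$ tends to zero (Barbalat's lemma \cite[Lemma 8.2]{Khalil}), so $w\to0$. Each $k_i$ is bounded and nondecreasing, so it converges.
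\end{proof}

Every point $(0,k)$ is an equilibrium of the augmented system, so no single one of them attracts all solutions. Theorem \ref{thm:adaptive} is the sense in which the adaptive result \cite[Theorem 7]{DW1} holds.

\section{System with Disturbances}\label{sec3}

Following \cite{DW1}, add a disturbance $f_i$ to the $y_i$-equation of \eqref{model} and apply $u_i=-\hat f_i-k_iy_i$, where $\hat f_i$ is an estimate of $f_i$. With $\varepsilon_i=f_i-\hat f_i$, that equation becomes
\begin{equation}\label{disturbed}
\dot y_i=R_ix_i-x_iz_i-k_iy_i+\varepsilon_i(t).
\end{equation}
In \cite{DW1} the estimate comes from an extended state observer, whose convergence is quoted from the literature. We do not study the observer here, and treat the behavior of $\varepsilon$ as a hypothesis.

\begin{theorem}\label{thm:dist}
Assume the hypotheses of Theorem \ref{thm:main} or of Theorem \ref{thm:nested}, and let $V$ and $\lambda$ be the corresponding function and rate from Lemma \ref{lem:id}. If $\varepsilon$ is continuous on $[0,\infty)$, then every solution of the system with $y$-equations \eqref{disturbed} satisfies
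\[
V(w(t))\le e^{-\lambda t}V(w(0))+\frac1{2\lambda}\int_0^te^{-\lambda(t-s)}\|\varepsilon(s)\|^2\,ds,\qquad t\ge0 .
\]
In particular, $w(t)\to0$ whenever $\varepsilon(t)\to0$.
\end{theorem}

\begin{proof}
Since $Q\ge2\lambda V$ and $\|y\|^2\le2V$,
\[
\dot V=-Q+y^\top\varepsilon\le-2\lambda V+\frac\lambda2\|y\|^2+\frac{\|\varepsilon\|^2}{2\lambda}\le-\lambda V+\frac{\|\varepsilon\|^2}{2\lambda}.
\]
Multiplying by $e^{\lambda t}$ and integrating gives the estimate, which also excludes blow-up. If $\varepsilon\to0$, splitting the integral at $t/2$ shows that it tends to zero.
\end{proof}

\section{Conclusions}\label{sec4}

Symmetric nonnegative coupling between thermosyphon loops only dissipates an energy that weights all velocities equally. Global stabilization of the triangular system, or of any such network, therefore comes down to one discriminant inequality per loop. The same energy identity gives the amended bounds of \cite{DW1}, convergence under adaptive gains, and convergence under disturbances whose estimation error tends to zero.

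\begin{thebibliography}{9}

\bibitem{DW1} N.~K. Dey and Y.~Wu, Decentralized disturbance rejection control of triangularly coupled loop thermosyphon system, \emph{Actuators} 14(11) (2025), 532; arXiv:2510.15197. All numbering, and all remarks on printed formulas, refer to the arXiv version of October 2025.

\bibitem{Wu} Y.~Wu, On the modeling and control of coupled multi-loop thermosyphons, in \emph{Applications of Mathematics and Computer Engineering: Proceedings of the American Conference on Applied Mathematics}, 2011.

\bibitem{DW2} N.~K. Dey and Y.~Wu, Stability analysis of decentralized adaptive control of laterally coupled multi-loop thermosyphon system with unknown system parameters, arXiv:2609.27237 (2026).

\bibitem{Strogatz} S.~H. Strogatz, \emph{Nonlinear Dynamics and Chaos}, Addison-Wesley, 1994.

\bibitem{MH} P.~J. Moylan and D.~J. Hill, Stability criteria for large-scale systems, \emph{IEEE Trans. Automat. Control} 23 (1978), 143--149.

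\bibitem{Pog} A.~Yu. Pogromsky, Passivity based design of synchronizing systems, \emph{Int. J. Bifurcation and Chaos} 8 (1998), 295--319.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}

\end{document}
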